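# Oblivious Algorithms for Survivable Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The *survivable network design problem* (SNDP) asks for a cheapest subgraph of an undirected, edge-weighted graph in which every demand $(s,t,r)$ has $r$ edge-disjoint $s$–$t$ paths. Dehghani, Ehsani, Hajiaghayi, Liaghat, and Seddighin (ICALP'18) showed that an online greedy algorithm is polylogarithmic-competitive if it provides about $r/(2+\epsilon)$ paths. For single-source demands drawn from known distributions they used *oblivious* algorithms, which serve each demand without looking at the others.

We ask how much connectivity an oblivious algorithm can provide to arbitrary pairs when nothing is known about the demands. The answer is $\lceil r/2\rceil$ paths. In every $n$-vertex graph one can assign in advance, to every possible demand, an edge set with $\lceil r/2\rceil$ edge-disjoint paths. For every set of demands with requirements at most $k$, the union of the assigned sets costs at most $\mathrm{polylog}(n,k)$ times the optimum for the full requirements. Conversely, for every fixed $r\ge2$, one more path forces a ratio of $\Omega(\sqrt n)$, even with randomization.

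For $\lceil r/(2+\epsilon)\rceil$ paths and constant $\epsilon>0$, we give a randomized oblivious algorithm with ratio $O(\log^2 n\log\log n\log k)$. This is within a factor $\log\log n$ of the bound that Dehghani et al. proved for greedy.

**Keywords and phrases** survivable network design, oblivious algorithms, online algorithms

## 1 Introduction

An instance of SNDP consists of an undirected multigraph $G=(V,E)$, costs $c:E\to\mathbb R^{\ge0}$, and a set $\mathcal D$ of demands. A demand $(s,t,r)$ asks for $r$ edge-disjoint paths between distinct vertices $s$ and $t$, and we assume that $G$ has that many. Each edge can be bought once. We write $\mathrm{opt}$ for the cost of a cheapest edge set satisfying $\mathcal D$. Throughout, $n=|V|\ge 8$, and $k\ge2$ is an upper bound on the requirements in $\mathcal D$.

Jain [13] (Combinatorica'01) gave a 2-approximation for the offline problem. Gupta, Krishnaswamy, and Ravi [10] (SICOMP'12) gave an $\tilde O(k\log^3n)$-competitive algorithm for demands that arrive online. Dehghani et al. [4] (ICALP'18) avoided the linear dependence on $k$ by relaxing the requirements. Their greedy algorithm provides $\lfloor r/(2+\epsilon)\rfloor$ paths at cost $O(\log^2n\log_{1+\epsilon}k)\cdot\mathrm{opt}$. When all requirements are equal, it provides half of the paths at cost $O(\log^2n)\cdot\mathrm{opt}$. Hajiaghayi and Seddighin [11] (2026) showed that online algorithms need not lose this factor 2. Their randomized algorithm provides $\lceil r/(1+\epsilon)\rceil$ paths with ratio $O(\epsilon^{-1}\log n\log^2|E|)$.

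These online algorithms inspect the network already bought before they serve a demand. The stochastic results of [4] rest on a more restrictive kind of algorithm, which we study here without any distributional assumption. An *oblivious algorithm* computes, from $G$ and $c$ alone, a *table* with an edge set $P(s,t,r)$ for every possible demand. On input $\mathcal D$ it buys the union of the corresponding entries. It is *$\alpha$-competitive* if, for every fixed $\mathcal D$, the expected cost of this union is at most $\alpha\cdot\mathrm{opt}$.

A table needs no coordination between users. It also stays competitive with the current optimum when demands leave and release their edges, and no remaining demand is ever rerouted. For $r=1$, tree embeddings give good tables [5, 9]. They do so for all $r$ if one may buy $r$ copies of an edge, but such copies all follow one route. This raises the following question.

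*How many edge-disjoint paths can an oblivious algorithm provide at polylogarithmic cost?*

### 1.1 Our Results and Techniques

We show that the factor 2 of [4] is exactly the loss that oblivious algorithms must incur. To our knowledge, these are the first polylogarithmic guarantees for oblivious SNDP with arbitrary pairs and requirements, no distributional assumption, and a constant connectivity loss.

#### 1.1.1 The Exact Threshold

▶ **Theorem 1.** *There is a randomized oblivious algorithm that always provides $\lceil r/2\rceil$ edge-disjoint paths to every demand $(s,t,r)$ and is $O(\log^5n\,(\log\log n)^2\log^5k)$-competitive. Moreover, every table it can output is $O(\log^7n\,(\log\log n)^2\log^5k)$-competitive for all demand sets simultaneously.*

▶ **Theorem 2.** *Let $r\ge2$ and $1\le g\le\lfloor r/2\rfloor$ be integers. There is an $n$-vertex multigraph on which every randomized oblivious algorithm that always provides $\lceil r/2\rceil+g$ paths to demands of requirement $r$ has ratio at least $\frac gr\sqrt{n-1}$.*

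Thus one extra path costs $\Omega(\sqrt n)$ for every fixed $r\ge 2$, and so does every constant loss factor below 2. In terms of congestion, buying two copies of each edge in Theorem 1 meets all requirements in full at polylogarithmic cost. With one copy, Theorem 2 rules this out.

#### 1.1.2 Allowing a Small Slack

Slightly below the threshold, a simpler algorithm has a much better ratio.

▶ **Theorem 3.** *For $0<\epsilon\le1$, there is a randomized oblivious algorithm that always provides $\lceil r/(2+\epsilon)\rceil$ paths and is $O(\epsilon^{-2}\log^2n\log\log n\log k)$-competitive. On demand sets whose requirements are all equal, its ratio is $O(\epsilon^{-1}\log^2n\log\log n)$.*

We do not claim that the exponents in Theorems 1 and 3 are optimal. The lower bound inherited from online Steiner tree is $\Omega(\log n)$ [12].

#### 1.1.3 Techniques

Let $d_\rho(u,v)$ be the minimum cost of $\rho$ edge-disjoint $u$–$v$ paths. Our algorithms solve a 1-connectivity problem in these metrics. The difficulty is to compare with $\mathrm{opt}$, because the ends of a cheap edge can be far apart in $d_\rho$.

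The analysis in [4] packs Steiner forests into the optimum. We cut the optimum instead. By flow duality, two vertices that are far apart are separated by a family of cuts, each with fewer than $\rho$ exceptional edges. Region growing pays for the other edges of these cuts. A partition made by $m$ cuts has at most $(\rho-1)m$ exceptional edges. If every part separates a demand of requirement $2\rho-1$, the optimum has more than $(\rho-\frac12)m$ edges between parts. The difference bounds $m$, and this argument proves Theorem 3.

At the threshold the argument loses a factor $k$. To avoid this loss we build $O(\log k)$ separate partitions, one for each order of magnitude of the gap between $\rho$ and the number of exceptional edges. We then analyze their common refinement. Requirements also cannot be rounded at the threshold, so we make all the metrics $d_1,d_2,\dots$ share one system of hubs.

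### 1.2 Further Related Work

Universal Steiner trees were introduced by Jia et al. [14] (STOC'05), and Busch et al. [3] (FOCS'23) obtained polylogarithmic ones in general graphs. Gupta, Hajiaghayi, and Räcke [9] (SODA'06) developed oblivious network design for uncapacitated routing with concave costs.

The closest structural result we know is due to Bodwin, Dinitz, Koranteng, and Wang [2] (2025). They show that spanners tolerating $f$ edge faults can be light relative to connectivity preservers for $2f$ faults, but not for $2f-1$ faults. Numerically this is our threshold. Their analysis uses Steiner forest packing and loses a factor $\sqrt f$ at the threshold, which disappears with constant slack. It concerns a single subgraph serving all pairs, whereas a table must compete on every subset of demands.

We borrow several tools. Lemma 6 is the region growing of Seymour [16], which Bartal [1] applied to tree embeddings. Our hubs use the exponential shifts of Miller, Peng, and Xu [15]. Lemma 9 combines their sparsity, observed by Filtser [6], with their stability under growing distances, used by Forster and Goranci [7]. Theorem 2 combines a variant of the cycle in [4, Lemma 14] with the kind of trade-off that gives lower bounds for universal set cover [14].

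## 2 Uniform SNDP

In this section every demand receives the same number $\rho$ of paths. Set $d_0=0$ and $d_\rho(u,u)=0$, and let $d_\rho(u,v)=\infty$ if $G$ has fewer than $\rho$ edge-disjoint $u$–$v$ paths. Being $\rho$-edge-connected is transitive, so $d_\rho$ satisfies the triangle inequality.

We use the theorem of Fakcharoenphol, Rao, and Talwar [5], with Steiner points removed by [8]. For every metric $d$ on $n$ points, one can sample a tree $F$ on these points, with edges weighted by $d$, such that $\mathbb E[d_F(u,v)]\le O(\log n)\,d(u,v)$ for all $u,v$. This extends to $d_\rho$, with $F$ a forest. We treat each class of vertices at finite distance separately, and join vertices at distance zero for free.

> **Algorithm 1**
>
> **Offline process:** Sample the forest $F$ for $d_\rho$. For every edge $uv$ of $F$, fix a cheapest set of $\rho$ edge-disjoint $u$–$v$ paths in $G$.
>
> **Entry for $(s,t,r)$:** The union of the sets fixed for the edges on the $s$–$t$ path of $F$.

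▶ **Theorem 4.** *Suppose that all requirements are at least a real number $q\ge1$, and that $x=q/2-\rho+1>0$. Then Algorithm 1 provides $\rho$ paths and is $O(\frac\rho x\log^2n\log\log n)$-competitive.*

The plan is to show that the demands have a light Steiner forest in the metric $d_\rho$. We begin with two lemmas that are also used in Section 3. From now on, $Q$ is an optimal solution, so $c(Q)=\mathrm{opt}$.

Given $\psi:V\to[0,R]$, call an edge $ab$ *steep* if $|\psi(a)-\psi(b)|>c(ab)$, and *gentle* otherwise. A *threshold* is a number $\theta\in(0,R)$ that is not a value of $\psi$. An edge $ab$ *crosses* $\theta$ if $\theta$ lies between $\psi(a)$ and $\psi(b)$.

We call $\psi$ a *$(\kappa,R)$-potential* if every threshold is crossed by at most $\kappa$ steep edges of $G$. Vertices $u,v$ are *$(\kappa,R)$-apart* if such a potential has $\psi(u)=0$ and $\psi(v)=R$. This relation is symmetric. Clipping $\psi$ to a subinterval creates no steep edges, which gives the following fact.

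> (C) If $\psi$ is a $(\kappa',R)$-potential with $\kappa'\le\kappa$, and $|\psi(u)-\psi(v)|\ge R'>0$, then $u,v$ are $(\kappa,R')$-apart.

Let $\mu_\ell(u,v)=d_\ell(u,v)-d_{\ell-1}(u,v)$, with $\mu_\ell=\infty$ if $d_\ell=\infty$. The minimum cost of a flow is convex in its value, so $\mu_\ell$ is nondecreasing in $\ell$.

▶ **Lemma 5.** *If $\mu_\ell(u,v)>R>0$, then $u$ and $v$ are $(\ell-1,R)$-apart.*

**Proof.** Replace each edge by two opposite arcs of unit capacity and the same cost. Among $u$–$v$ flows of any real value $z$, choose one that maximizes $Rz$ minus its cost. For $z\ge0$ the minimum cost is the linear interpolation of $d_0(u,v),d_1(u,v),\dots$, so the optimal flow has $z\le\ell-1$.

Complementary slackness gives $\psi:V\to\mathbb R$ with $\psi(u)=0$ and $\psi(v)=R$ such that an arc $(a,b)$ is saturated if $\psi(b)-\psi(a)>c(ab)$ and is empty if $\psi(b)-\psi(a)<c(ab)$. Hence no flow crosses a threshold downwards, and each steep edge crossing it carries one unit upwards. There are therefore at most $z$ such edges. Finally, clip $\psi$ to $[0,R]$. ◀

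Consider a partition of $V$, a part $A$, and a function $\psi:V\to[0,R]$ that takes both values $0$ and $R$ on $A$. A *split* chooses a threshold $\theta$ and replaces $A$ by $A\cap\{\psi<\theta\}$ and $A\cap\{\psi>\theta\}$. It *cuts* the edges between these two sets. Let
$$L=4\ln(2n)\cdot\ln\log_2(2n)=O(\log n\log\log n).$$

▶ **Lemma 6.** *Let $Z$ be a multiset of edges on $V$ with nonnegative costs, not necessarily edges of $G$. Start from any partition and perform any sequence of splits, where the parts and functions may be chosen adaptively. The thresholds can be chosen so that*
$$\sum_j R_jy_j\le L\,c(Z),$$
*where the $j$-th split has range $[0,R_j]$ and cuts $y_j$ gentle edges of $Z$.*

**Proof.** If $c(Z)=0$, no gentle edge is ever cut. Otherwise give every vertex mass $\sigma=c(Z)/n$. Let $\mathrm{vol}(A)$ be $\sigma|A|$ plus the cost of the edges of $Z$ inside $A$. Let $f(z)=z\ln(z/\sigma)$, which is nonnegative and increasing for $z\ge\sigma$. For every partition, $\Phi=\sum_Af(\mathrm{vol}(A))$ lies between $0$ and $2c(Z)\ln(2n)$.

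Consider a split of $A$, and let $W=\mathrm{vol}(A)$. Place the mass of each $a\in A$ at the point $\psi(a)$. Spread the cost of each edge $ab$ of $Z$ inside $A$ uniformly between $\psi(a)$ and $\psi(b)$. Let $p(\theta)W$ be the total mass below $\theta$. Then $p$ is nondecreasing, and $\frac1{2n}\le p(\theta)\le1-\frac1{2n}$ for every threshold.

A gentle edge that crosses $\theta$ has density at least 1 there. So the number $y(\theta)$ of gentle edges cut is at most $Wp'(\theta)$. With $h(p)=p\ln\frac1p+(1-p)\ln\frac1{1-p}$, we get
$$\int_0^R\frac{y(\theta)}{W\,h(p(\theta))}\,d\theta\le\int_{1/(2n)}^{1-1/(2n)}\frac{dp}{h(p)}\le2\int_{1/(2n)}^{1/2}\frac{dp}{p\ln(1/p)}=2\ln\log_2(2n).$$
Choose a threshold with $R\,y(\theta)\le2\ln\log_2(2n)\cdot W h(p(\theta))$.

The new parts have volumes at most $pW$ and $(1-p)W$. So $\Phi$ drops by at least $f(W)-f(pW)-f((1-p)W)=Wh(p)$. Summing over the splits proves the lemma. ◀

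▶ **Lemma 7.** *Under the assumptions of Theorem 4, some graph $\Gamma$ on $V$ connects every demand pair and has total $d_\rho$-weight at most $8\rho L\cdot\mathrm{opt}/x$.*

**Proof.** Write $d=d_\rho$. Since $\rho\le\lceil q/2\rceil$, every demand pair is at finite distance. Let $T_i$ be the set of endpoints of demands with $d(s,t)>2^i$.

Start from the partition $\{V\}$ and run rounds in decreasing order of $i$. The first round is the largest $i$ with $T_i\neq\emptyset$; if there is none, the lemma is trivial. The last round has $2^i$ below every positive distance.

In round $i$, while some part contains $u,v\in T_i$ with $d(u,v)>2^i$, split it with a $(\rho-1,2^i/\rho)$-potential from $u$ to $v$. This potential exists by Lemma 5, since $\mu_\rho\ge d/\rho$. Choose all thresholds by Lemma 6 with $Z=Q$.

Suppose that by the end of round $i$ we have made $m_i$ splits, which have cut $Y_i$ gentle edges of $Q$. Each of the $m_i+1$ parts contains a vertex of $T_i$, whose demand has its other endpoint in a different part. So at least $q$ edges of $Q$ leave each part, and
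$$\tfrac q2(m_i+1)\le(\rho-1)m_i+Y_i .$$
Thus $m_i\le Y_i/x$. A split in round $i$ has $2^i=\rho R_j$, so Lemma 6 gives
$$\sum_i2^im_i\le\frac{2\rho}x\sum_jR_jy_j\le\frac{2\rho L}x\,\mathrm{opt}.$$

After round $i$, choose a representative from $T_i$ in each part, keeping all earlier representatives. Add to $\Gamma$ a spanning forest of the graph that joins representatives at distance at most $2^{i+2}$. It weighs at most $2^{i+2}m_i$. Also add all pairs at distance zero. The total weight is as claimed.

Consider a demand with $2^j<d(s,t)\le2^{j+1}$. In each round $i\le j$, the vertex $s$ is within distance $2^i$ of its representative, and in the last round this distance is zero. So $\Gamma$ connects $s$ to all these representatives. The same holds for $t$. The representatives of $s$ and $t$ in round $j$ are within distance $2^{i+2}$ for $i=j$, so $\Gamma$ connects them too. ◀

**Proof of Theorem 4.** Each entry contains $\rho$ paths by transitivity. Every edge of $F$ used by a demand lies on the $F$-path between the ends of some edge of $\Gamma$. The expected cost is therefore at most
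$$\sum_{uv\in\Gamma}\mathbb E[d_F(u,v)]\le O(\log n)\cdot 8\rho L\cdot\mathrm{opt}/x. \qquad ◀$$

**Proof of Theorem 3.** Let $q_j=(1+\epsilon/4)^j$ for $j\ge0$. Serve the requirements in $[q_j,q_{j+1})$ by Algorithm 1 with $\rho=\lceil q_{j+1}/(2+\epsilon)\rceil$. Then $\rho\le\lceil q_j/2\rceil\le q_j$, and
$$x>\frac{q_j}2-\frac{q_{j+1}}{2+\epsilon}\ge\frac{\epsilon q_j}{12}.$$
By Theorem 4, each class has expected cost $O(\epsilon^{-1}\log^2n\log\log n)\cdot\mathrm{opt}$. A demand set meets $O(\epsilon^{-1}\log k)$ classes, and only one if its requirements are equal. ◀

## 3 Non-uniform SNDP

We now prove Theorem 1. If all costs are zero there is nothing to prove. Otherwise let $\gamma=4\ln n$, and choose an integer $i_0$ such that $\gamma2^{i_0}$ is below every positive edge cost. The *scales* are the integers from $i_0$ to $\lceil\log_2c(E)\rceil$. The *levels* are the integers $\rho$ from $1$ to $|E|$.

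For a scale $i$ and vertices $u\ne v$, let $\rho\ge0$ be largest with $d_\rho(u,v)\le4\gamma2^i$. The *link* $F_i(u,v)$ is a fixed cheapest set of $\rho$ edge-disjoint $u$–$v$ paths. Set $F_i(u,u)=\emptyset$. A link does not depend on a requirement, so demands with different requirements can share it.

> **Algorithm 2**
>
> **Offline process:** Independently for each scale $i$, draw independent rate-1 exponential variables $\xi_{i,w}$ for $w\in V$. Redraw them until they pass the test of Section 3.2. The *hub* $h_i(v,\rho)$ is the vertex $w$ minimizing $\xi_{i,w}\exp(d_\rho(v,w)/2^i)$.
>
> **Entry for $(s,t,r)$:** Let $\rho=\lceil r/2\rceil$. Take all edges of cost zero. If $2^j<d_\rho(s,t)\le2^{j+1}$, also take
> 1. the links $F_i(h_i(v,\rho),h_{i+1}(v,\rho))$ for $v\in\{s,t\}$ and $i_0\le i<j$;
> 2. the links $F_j(h_j(v,\rho),h_{j+1}(s,\rho))$ for $v\in\{s,t\}$.

The analysis has two parts. First, at each scale, few balls cover the endpoints of the demands that use this scale. Second, the demands in one ball use few distinct links, whatever their requirements.

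### 3.1 Bounding Separated Sets

A *terminal* $v$ is an endpoint of a particular demand of $\mathcal D$, so several terminals may share a vertex. Its *mate* $v'$ is the other endpoint, and its *level* is $\rho(v)=\lceil r/2\rceil$. At least $2\rho(v)-1$ edges of $Q$ leave any vertex set that separates $v$ from $v'$.

For $\Delta>0$, a set $M$ of terminals is *$\Delta$-separated* if

- $d_{\rho(v)}(v,v')>\Delta$ for all $v\in M$, and
- $d_{\min\{\rho(u),\rho(v)\}}(u,v)>\Delta$ for all distinct $u,v\in M$.

Let $b=\lfloor\log_2k\rfloor+1$, the number of powers of two that are at most $k$.

▶ **Lemma 8.** *Every $\Delta$-separated set has size $O(b^5L^2)\cdot\mathrm{opt}/\Delta$.*

**Proof.** Throughout, $x$ ranges over powers of two, and $R_x=\Delta/(bx)$. Since $\mu_\ell$ is nondecreasing, $d_\rho\le\sum_{x\le\rho}x\,\mu_{\rho-x+1}$. For $\rho\le k$, Lemma 5 therefore gives
$$d_\rho(u,v)>\Delta\ \Longrightarrow\ u,v\text{ are }(\rho-x,R_x)\text{-apart for some }x\le\rho.\tag{1}$$

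Divide the separated set into at most $b^2$ groups, indexed by powers of two $x^*\le K\le k$. Every terminal $v$ in the group $(x^*,K)$ has $K/2<\rho(v)\le K$ and $x^*\le\rho(v)$, and is $(\rho(v)-x^*,R_{x^*})$-apart from its mate. Fix a group $M$ and put
$$N=|M|,\qquad \eta=\frac1{12b},\qquad D=\frac{bL\cdot\mathrm{opt}}\Delta,\qquad B=\frac{LD}\eta\ge D .$$
Note that $L\cdot\mathrm{opt}/R_x=xD$ for every $x$. It suffices to show that $N\le36bB$.

**Sweeps.** Let $U$ be a set of terminals with levels at most $K$. The procedure $\mathrm{Sweep}(U,x,R)$ starts from the partition $\{V\}$ and runs rounds $\ell=x,x+1,\dots,K$. In round $\ell$, while a part contains two terminals of $U$ that have level at least $\ell$ and are $(\ell-x,R)$-apart, it splits that part with such a potential. Each of the two terminals becomes the *witness* of its new part. Thresholds are chosen by Lemma 6 for a specified $Z\supseteq Q$.

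Let $\nu$ be the number of final parts, with $\nu=0$ if no split occurs. Let $Y$ be the number of gentle edges of $Z$ that are cut. Let $\rho_A$ be the level of the witness of a final part $A$. Since rounds increase, $\rho_A$ is at least the round of every split in the history of $A$.

The internal nodes of a full binary tree can be mapped injectively to leaves below them. So the splits cut at most $\sum_A(\rho_A-x)$ steep edges of $G$ in total. The number $e$ of edges of $Q$ between final parts thus satisfies
$$e\le\sum_A(\rho_A-x)+Y\le K\nu+Y,\tag{2}$$
where the sum is empty if $\nu=0$.

We carry out Steps 1–3 for each $x\le K$.

**Step 1: anchors.** Let $R'=\eta R_x/L$. Call $v\in M$ *stretched* if $\rho(v)\ge x$ and $v$ is $(\rho(v)-x,R')$-apart from its mate. Let $U$ consist of the stretched terminals and their mates, and run $\mathrm{Sweep}(U,x,R')$ with $Z=Q$. Then $Y\le L\cdot\mathrm{opt}/R'=xB$.

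Every terminal of $U$ ends up separated from its mate, so $e\ge\sum_A(\rho_A-\frac12)$. By (2), $(x-\frac12)\nu\le xB$. Hence
$$\nu\le2B\qquad\text{and}\qquad e\le3KB.\tag{3}$$

In each of these $\nu$ parts, choose a terminal of $U$ of highest level as its *center*. The *anchor* of a stretched terminal is the center of its part. The anchor of any other $v\in M$ with $\rho(v)\ge x$ is its mate. In both cases,
$$v\text{ is not }(\rho(v)-x,R')\text{-apart from its anchor.}\tag{4}$$
For a stretched $v$, this holds because $v$ and its anchor shared a part at the end of round $\rho(v)$.

**Step 2: the partition $\Pi_x$.** Form $Z$ by adding to $Q$, for each terminal that has an anchor, $x$ auxiliary edges of cost $R'$ between the two. Run $\mathrm{Sweep}(M,x,R_x)$ with this $Z$, and call the result $\Pi_x$. From here on, $\nu$, $Y$ and $e$ refer to this sweep. By Lemma 6,
$$Y\le L(\mathrm{opt}+NxR')/R_x=x(D+\eta N).$$

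Suppose that a final witness $v$ is separated from its anchor. This happened in a round $\ell\le\rho(v)$. By (4) and (C), the $x$ auxiliary edges of $v$ were gentle in that split. So there are at most $D+\eta N$ such witnesses.

Every other part contains the anchor of its witness, which is either a center or the mate of the witness. Let $w$ be the number of parts that contain the mate of their witness. Since there are at most $2B$ centers,
$$\nu\le D+\eta N+2B+w.\tag{5}$$

**Step 3: bounding $w$.** For this step only, split each of these $w$ parts once more. Use a $(\rho_A-x^*,R_{x^*})$-potential from the witness to its mate. By a fresh application of Lemma 6 with $Z=Q$, these splits cut at most $x^*D$ gentle edges of $Q$ in total.

Every resulting part separates a witness from its mate. Counting the edges of $Q$ between parts, with $\sum'$ ranging over the $w$ parts just split, gives
$$\sum_A(\rho_A-\tfrac12)+{\sum_A}'(\rho_A-\tfrac12)\le\sum_A(\rho_A-x)+Y+{\sum_A}'(\rho_A-x^*)+x^*D .$$
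Since $\nu\ge w$, this yields $(x+x^*-1)\,w\le x(D+\eta N)+x^*D$. As $x+x^*-1\ge\max\{x,x^*\}$, we obtain $w\le2D+\eta N$.

By (2) and (5), the number of edges of $Q$ between the parts of $\Pi_x$ is
$$e\le K(\nu+D+\eta N)\le K(6B+3\eta N).\tag{6}$$

**Step 4: the common refinement.** Take the common refinement of all the partitions $\Pi_x$ and of the Step 1 partition for $x=x^*$.

By (1), any two terminals of $M$ are separated by some $\Pi_x$. For $x=x^*$, every terminal of $M$ is stretched by (C), so Step 1 separates it from its mate. The refinement therefore has $N$ distinct parts, each of which is left by at least $2\rho(v)-1\ge K$ edges of $Q$. By (3) and (6),
$$\frac{KN}2\le3KB+bK(6B+3\eta N)\le9bKB+\frac{KN}4 .$$
Hence $N\le36bB=432\,b^3L^2\cdot\mathrm{opt}/\Delta$. Summing over the groups proves the lemma. ◀

### 3.2 Sharing Hubs Between Requirements

Fix a scale $i$ and a vertex $u$. Let
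$$a_\rho(w)=\exp(-d_\rho(u,w)/2^i),\qquad S_\rho=\sum_{w\in V}a_\rho(w).$$
Both quantities are nonincreasing in $\rho$, and $1\le S_\rho\le n$. A *phase* of $(i,u)$ is a maximal interval of levels on which $\lfloor\log_2S_\rho\rfloor$ is constant. There are at most $\log_2n+1$ phases, and they do not depend on the random choices. For a phase $I$, let
$$C_i(u,I)=\{h_i(v,\rho):\ \rho\in I,\ v\in V,\ d_\rho(u,v)\le2^{i+1}\}.$$

The *test* in Algorithm 2 accepts scale $i$ if

- $n^{-2}\le\xi_{i,w}\le n^2$ for all $w$, and
- $|C_i(u,I)|\le16e^4\ln n$ for all $u$ and $I$.

Comparing the hub of $v$ with the choice $w=v$ shows that, after acceptance,
$$d_\rho(v,h_i(v,\rho))\le\gamma2^i.\tag{7}$$

▶ **Lemma 9.** *A draw passes the test with probability at least $1/2$. For the accepted draw, $\mathbb E|C_i(u,I)|=O(1)$ for all $u$ and $I$.*

**Proof.** First consider an unconditioned draw, and write $\xi_w=\xi_{i,w}$. Let $I=[\rho_1,\rho_2]$, so that $S_{\rho_1}\le2S_{\rho_2}$. The variable $m=\min_w\xi_w/a_{\rho_2}(w)$ is exponential with rate $S_{\rho_2}$.

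Let $h=h_i(v,\rho)$ with $\rho\in I$ and $d_\rho(u,v)\le2^{i+1}$. Replacing $v$ by $u$ changes each quantity in the definition of the hub by a factor of at most $e^2$. Therefore
$$\frac{\xi_h}{a_{\rho_1}(h)}\le\frac{\xi_h}{a_\rho(h)}\le e^4\min_w\frac{\xi_w}{a_\rho(w)}\le e^4m .$$
So $C_i(u,I)\subseteq\{w:\xi_w\le e^4m\,a_{\rho_1}(w)\}$.

Condition on $m$ and on the vertex attaining it. For every other $w$, the variable $\xi_w-m\,a_{\rho_2}(w)$ is a rate-1 exponential. So $w$ lies in the above set with probability at most $e^4m\,a_{\rho_1}(w)$. It follows that
$$\mathbb E|C_i(u,I)|\le1+e^4S_{\rho_1}/S_{\rho_2}\le1+2e^4.$$

Next let $\tau=4\ln n/S_{\rho_2}$, so that $\Pr[m>\tau]=n^{-4}$. The number of $w$ with $\xi_w\le e^4\tau a_{\rho_1}(w)$ is a sum of independent indicators with mean at most $8e^4\ln n$. By the Chernoff bound, it exceeds $16e^4\ln n$ with probability at most $n^{-4}$.

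There are at most $n^2$ pairs $(u,I)$. The first condition of the test fails with probability at most $2/n$. The test thus fails with probability at most $2/n+2/n^2\le1/2$. Conditioning on acceptance at most doubles the expectation. ◀

**Proof of Theorem 1.** *Connectivity.* Consider a demand and let $\rho=\lceil r/2\rceil$. If $d_\rho(s,t)=0$, the edges of cost zero suffice. Otherwise, by (7) and the choice of $i_0$, these edges $\rho$-connect $s$ and $t$ to their hubs of scale $i_0$.

Every scale-$i$ link in the entry has the form $F_i(h_i(v,\rho),h_{i+1}(w,\rho))$, where $v,w\in\{s,t\}$ and $d_\rho(v,w)\le2^{i+1}$. By (7), its ends are at $d_\rho$-distance at most $(3\gamma+2)2^i\le4\gamma2^i$. So the link $\rho$-connects its ends. By transitivity, both $s$ and $t$ are $\rho$-connected to $h_{j+1}(s,\rho)$, and hence to each other.

*Cost.* Links of scale $i$ are bought only for demands with $d_\rho(s,t)>2^i$. Scan the terminals of these demands in nonincreasing order of level. Add $v$ to a set $M_i$ unless some $u$ already in $M_i$ has $d_{\rho(v)}(u,v)\le2^i$. Then $M_i$ is $2^i$-separated.

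For a link as above, some $u\in M_i$ has $d_\rho(u,v)\le2^i$, and hence $d_\rho(u,w)\le2^{i+2}$. So the ends of the link lie in $C_i(u,I)\times C_{i+1}(u,I')$, where $I$ and $I'$ are the phases of $(i,u)$ and $(i+1,u)$ that contain $\rho$.

Phases are intervals, so for each $u$ only $O(\log n)$ pairs $(I,I')$ intersect. By Lemma 9 and the independence of the scales, each product has expected size $O(1)$. Each link of scale $i$ costs at most $4\gamma2^i$. The expected total cost is therefore
$$O(\log^2n)\sum_i2^i|M_i| .$$
By the test, each product always has size $O(\log^2n)$. So for every accepted table and every $\mathcal D$, the cost is $O(\log^4n)\sum_i2^i|M_i|$.

It remains to bound the sum. If $2^i\ge\mathrm{opt}$, then $M_i$ is empty. The terminals of $M_i$ occupy distinct vertices, so the scales with $2^i\le\mathrm{opt}/n$ contribute at most $2\,\mathrm{opt}$ in total. By Lemma 8, each of the remaining $O(\log n)$ scales contributes $O(b^5L^2)\cdot\mathrm{opt}$. Hence
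$$\sum_i2^i|M_i|=O(\log^3n\,(\log\log n)^2\log^5k)\cdot\mathrm{opt},$$
and both bounds follow. ◀

## 4 A Hard Instance Beyond Half

**Proof of Theorem 2.** Let $m=n-1$ and $f=\lfloor r/2\rfloor$, and take vertices $v_0,\dots,v_m$. For $1\le j\le m$, join $v_{j-1}$ to $v_j$ by $\lceil r/2\rceil$ edges of cost zero and $f$ *short* edges of cost 1. Join $v_0$ to $v_m$ by $f$ *long* edges of cost $\sqrt m$. Demand $j$ is $(v_{j-1},v_j,r)$.

Only $\lceil r/2\rceil$ edges of cost zero leave $\{v_0,\dots,v_{j-1}\}$. So the entry for demand $j$ contains at least $g$ edges that are either long edges or short edges between $v_{j-1}$ and $v_j$.

Suppose that some entry contains at least $g/2$ long edges in expectation. Present that demand alone. The expected cost is at least $g\sqrt m/2$, while $\mathrm{opt}\le f$.

Otherwise, every entry contains at least $g/2$ of its own short edges in expectation. Present all $m$ demands. The expected cost is at least $gm/2$. The long edges and the edges of cost zero form a cycle of parallel bundles in which any two bundles together have at least $r$ edges. This subgraph is $r$-edge-connected, so $\mathrm{opt}\le f\sqrt m$.

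In both cases the ratio is at least $g\sqrt m/(2f)\ge g\sqrt m/r$. ◀

These demands have no common endpoint, so Theorem 2 makes no claim about the single-source problem.

## References

1. Y. Bartal. On approximating arbitrary metrics by tree metrics. In *STOC*, 1998.
2. G. Bodwin, M. Dinitz, A. Koranteng, and L. Wang. Light edge fault tolerant graph spanners. arXiv:2502.10890, 2025.
3. C. Busch, D. Q. Chen, A. Filtser, D. Hathcock, D. E. Hershkowitz, and R. Rajaraman. One tree to rule them all: Poly-logarithmic universal Steiner tree. In *FOCS*, 2023.
4. S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, and S. Seddighin. Greedy algorithms for online survivable network design. In *ICALP*, pages 152:1–152:14, 2018.
5. J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.
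6. A. Filtser. Scattering and sparse partitions, and their applications. In *ICALP*, 2020.
7. S. Forster and G. Goranci. Dynamic low-stretch trees via dynamic low-diameter decompositions. In *STOC*, 2019.
8. A. Gupta. Steiner points in tree metrics don't (really) help. In *SODA*, 2001.
9. A. Gupta, M. Hajiaghayi, and H. Räcke. Oblivious network design. In *SODA*, 2006.
10. A. Gupta, R. Krishnaswamy, and R. Ravi. Online and stochastic survivable network design. *SIAM Journal on Computing*, 41(6):1649–1672, 2012.
11. M. Hajiaghayi and S. Seddighin. Online survivable network design with arbitrarily small connectivity loss. arXiv:2611.16521, 2026.
12. M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4(3):369–384, 1991.
13. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.
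14. L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. In *STOC*, 2005.
15. G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.
16. P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2):281–288, 1995.
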